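# OPTIMAL PROXIMITY CONTROL FOR BLOCK-SEPARABLE CONVEX NONDIFFERENTIABLE MINIMIZATION

Claude

*Autonomous unpublished manuscript*

We minimize $f+h$, where $f$ is an average of $n$ convex functions of disjoint blocks of $d$ variables and the convex function $h$ is accessible only through proximal subproblems. We give a rule for choosing one $d\times d$ proximal weight per block. If the Lipschitz constants of the components and the blocks of some solution are bounded by 1, the error after $k$ subproblems is $O(d/k^2)$ for every $n$, without smoothness or growth assumptions. For fixed $d$ and $m$, using $m$ successive weight matrices gives error $O(k^{-2+2^{1-m}})$. Thus one change of weights improves $k^{-1}$ to $k^{-3/2}$. For $k\ge d$ and large $n$, no deterministic method with a bounded number of cuts per subproblem improves these orders, even with full matrices.

Key words: Nondifferentiable minimization, bundle methods, variable metric, operator splitting, complexity.

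## 1. Introduction

This paper determines how much can be gained by adapting the proximal term when solving

$$\text{minimize}\quad F(x)=f(x)+h(x),\qquad f(x)=\sum_{i=1}^n c_if_i(x_i),\tag{1.1}$$

over $x=(x_1,\dots,x_n)\in\mathbb R^{nd}$. The numbers $c_i>0$ sum to 1. Each $f_i:\mathbb R^d\to\mathbb R$ is convex with a known Lipschitz constant $\Lambda$, and one evaluation of $f$ returns a value and a subgradient of every component. The closed proper convex function $h$ couples the blocks; it may be the indicator of a feasible set. We use it only in *proximal subproblems*

$$\text{minimize}\quad \varphi(x)+h(x)+|x-z|_A^2/2,\tag{1.2}$$

where $\varphi$ is a maximum of affine functions (cuts) and $A$ is positive definite.

The choice of $A$ is an old question. Lemaréchal [11] proposed matrices that learn the curvature of $f$. Kiwiel [8] took $A=uI$, estimated $u$ by interpolation, and described extensions to constraints and sums. Efficiency estimates for scalar weights came later [3, 9], with recent improvements under smoothness or growth conditions [12, 13]. For nonsmooth $f$, splitting methods have error $O(1/k)$ after $k$ subproblems [6], and this order is optimal in the usual fixed-metric models [16, 21]. We know of no weighting rule in the literature that has been shown to improve the exponent for (1.1) independently of $n$.

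We give such a rule and prove it optimal. Suppose that each $f_i$ is 1-Lipschitz and that some solution has $|x_i^*|\le1$ for all $i$.

(i) Block-diagonal weights give error $O(d/k^2)$, and full matrices cannot do better when $k\ge d$.

(ii) For fixed $d$ and $m$, if only $m$ successive matrices may be used, each with arbitrary scalar multiples, the best possible order of the error is $k^{-2+2^{1-m}}$. The exponents are thus $1,\frac32,\frac74,\frac{15}8,\dots$ To reach $k^{-2}$, $(1+o(1))\log_2\log k$ matrices are necessary and sufficient.

(iii) If only the $q$th mean of the numbers $|x_i^*|$ is bounded by 1, where $q\ge2$, the error is $O(k^{-1}\min\{1,d/k\}^{1-2/q})$. For components with arbitrary Lipschitz constants the same bound holds for the error measure (2.1) below, and in that class it is optimal.

The lower bounds concern deterministic methods with a bounded number of cuts in (1.2) and sufficiently large $n$. For fixed $d$ and $\Lambda$, our method needs $O(\log k)$ evaluations of $f$ per subproblem, possibly outside the domain of $h$.

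Section 2 derives the method and Section 3 establishes its rate. Section 4 proves the lower bounds. Related work is discussed in Section 5, followed by examples and conclusions.

We write $|\cdot|$ for the Euclidean norm in $\mathbb R^d$, and $|y|_B^2=y^{\mathrm T}By$. In $\mathbb R^{nd}$ we use

$$\langle x,y\rangle=\sum_ic_ix_i^{\mathrm T}y_i,\qquad |x|_A^2=\langle Ax,x\rangle,\qquad \|x\|_q=\Big(\sum_ic_i|x_i|^q\Big)^{1/q},$$

and $\|x\|_\infty=\max_i|x_i|$. Gradients refer to this inner product, and $1/q+1/q'=1$. Subscripts $i$ denote blocks, and $x_-$ is the coordinatewise negative part of $x$.

## 2. Derivation of the method

Fix $q\in[2,\infty]$ and assume that (1.1) has a solution $x^*$ with $\|x^*\|_q\le1$ and value $F^*$. We measure accuracy by

$$\operatorname{err}(x)=f_{[q]}(x)+h(x)-F^*,\tag{2.1}$$

where, by Fenchel duality,

$$f_{[q]}(x):=\inf_z\{f(z)+\|x-z\|_{q'}\}=\sup\{L(x):L\le f\text{ affine},\ \|\nabla L\|_q\le1\}.$$

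If all $f_i$ are 1-Lipschitz, then $\operatorname{err}(x)=F(x)-F^*$. In general, (2.1) is the usual criterion for splitting methods, which adds the infeasibility $\|x-z\|_{q'}$ to the objective error. The main case is $q=\infty$. Put

$$\theta=\frac{q-2}{2q-2},\qquad \chi(y)=|y|^q .$$

For $q=\infty$ we let $\theta=\frac12$ and let $\chi$ be the indicator of the unit ball.

The Douglas–Rachford method [14] linearizes each $f_i$ at a proximal point. Such a point may lie at the edge of a kink, where no curvature estimate is reliable. We therefore replace the point by an ellipsoid on which $f_i$ is nearly affine, and read the weight from its shape.

Let $U$ be a finite set of unit vectors in $\mathbb R^d$ such that $U=-U$ and, for some $\rho>0$,

$$\max_{u\in U}u^{\mathrm T}y\ge\rho|y|\quad\text{for all }y.$$

Put $\bar d=d/\rho$. The $2d$ signed coordinate vectors give $\bar d=d^{3/2}$. A symmetric 1-net of the sphere, with at most $2\cdot3^d$ points, gives $\bar d=2d$. Let $\mathcal P$ be the set of probability vectors $\lambda$ on $U$ with $\sum_u\lambda_uu=0$.

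Consider one block and drop its index. We are given a center $w$, a weight $A$, a tolerance $\gamma>0$ and a model $\hat f\le f$, which is a maximum of finitely many linearizations. With $\mu=\gamma/d$, solve

$$\begin{aligned}&\text{minimize}\quad \Phi(z,V)+|z-w|_A^2/2+\mu(\operatorname{tr}V-\ln\det V),\\ &\text{where}\quad \Phi(z,V)=\max_{\lambda\in\mathcal P}\sum_u\lambda_u\hat f(z+Vu),\end{aligned}\tag{2.2}$$

over $z\in\mathbb R^d$ and symmetric $V\succ0$. The objective is strictly convex. Its level sets are compact because $\Phi(z,V)\ge\hat f(z)$. At the solution there are a maximizing $\lambda\in\mathcal P$ and subgradients $g_u\in\partial\hat f(z+Vu)$ for which $p=\sum_u\lambda_ug_u$ and $G=\sum_u\lambda_ug_uu^{\mathrm T}$ satisfy

$$p=A(w-z),\qquad (G+G^{\mathrm T})/2=\mu(V^{-1}-I).\tag{2.3}$$

The functions $\ell_u(y)=\hat f(z+Vu)+g_u^{\mathrm T}(y-z-Vu)$ minorize $f$. So does the *aggregate linearization* $\tilde f=\sum_u\lambda_u\ell_u$, whose gradient is $p$. We accept the solution if

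$$f(z+Vu)\le\hat f(z+Vu)+\gamma\quad\text{for all }u\in U.\tag{2.4}$$

An accepted solution supplies a trial weight and estimates of the primal and dual solutions:

$$\begin{aligned}B&=(\mu/\rho)^\theta V^{-2\theta},\\ a&\in\operatorname{Argmin}\psi,& \psi(y)&=|G^{\mathrm T}(y-z)|+\mu|y|+\gamma\chi(y),\\ b&\in\operatorname{Argmin}\psi',& \psi'(y)&=\rho|V(y-p)|+\gamma\chi(y).\end{aligned}\tag{2.5}$$

The weights are held fixed during a stage and then replaced by the average of the trial weights.

**Algorithm 2.1**

*Step 0 (Initialization).* Choose positive tolerances $\gamma_1,\dots,\gamma_m$ and define the stage lengths

$$T_1=\lceil2/\gamma_1\rceil,\qquad T_{l+1}=\lceil8(\bar d\gamma_l)^\theta/\gamma_{l+1}\rceil.\tag{2.6}$$

Set $A^1=I$, $\bar a^1=\bar b^1=0$ and $k=l=1$. Start each model with one linearization.

*Step 1 (Restart).* Set $w^k=\bar a^l+(A^l)^{-1}\bar b^l$ and $I_l=\{k,\dots,k+T_l-1\}$.

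*Step 2 (Aggregation).* For each $i$, add linearizations to $\hat f_i$ until the solution of (2.2) with data $w_i^k,A_i^l,\gamma_l$ satisfies (2.4). Assemble the results into vectors $z^k,p^k,a^k,b^k$, a block-diagonal matrix $B^k$, and $\tilde f^k(x)=\sum_ic_i\tilde f_i(x_i)$.

*Step 3 (Proximal subproblem).* Compute

$$y^k=\operatorname{argmin}\{\tilde f^k(x)+h(x)+|x-z^k|^2_{A^l}/2\},\qquad w^{k+1}=w^k+y^k-z^k.$$

Increase $k$ by 1. If $k\in I_l$, return to Step 2.

*Step 4 (Termination).* If $l=m$, stop with

$$\bar x=\sum_{j=1}^m\frac{\omega_j}{T_j}\sum_{k\in I_j}y^k,$$

where the $\omega_j$ are proportional to $2^j/\gamma_j$ and sum to 1.

*Step 5 (Weight updating).* With sums taken over $k\in I_l$, set

$$A^{l+1}=\frac1{T_l}\sum B^k,\qquad \bar a^{l+1}=\Big(\sum B^k\Big)^{-1}\sum B^ka^k,\qquad \bar b^{l+1}=\Big(\sum(B^k)^{-1}\Big)^{-1}\sum(B^k)^{-1}b^k.$$

Increase $l$ by 1 and return to Step 1.

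Lemma 3.7 shows how to complete Step 2 with few evaluations. Step 3 is (1.2) with a single cut.

For $d=1$ and $U=\{\pm1\}$, relations (2.3) and (2.5) give

$$B=\Big(\frac{g_{+1}-g_{-1}}{2V}+\frac\mu V\Big)^\theta .$$

Thus for $q=\infty$ the trial weight is the *square root* of a safeguarded secant curvature.

The normalization for $q=\infty$ can be made block by block. Suppose the objective is $\sum_i\phi_i(x_i)+h(x)$, where $\phi_i$ is $M_i$-Lipschitz and $|x_i^*-x_i^0|\le R_i$. Use the variables $(x_i-x_i^0)/R_i$, divide the objective by $\sum_iM_iR_i$, and take $c_i$ proportional to $M_iR_i$. The resulting method does not depend on the units of the objective or of any block.

## 3. Convergence

Fix affine functions $L_i\le f_i$ whose gradients satisfy $\|p^*\|_q\le1$, and let $L(x)=\sum_ic_iL_i(x_i)$. By separability, $f_{[q]}$ is the supremum of such functions $L$. At a given iteration put $r_i=\Phi_i(z_i,V_i)+\gamma$ and

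$$\alpha_i=f_i(x_i^*)-\tilde f_i(x_i^*),\qquad \beta_i=r_i-L_i(z_i).$$

Let $r^k,\alpha^k,\beta^k$ be the averages of these numbers with coefficients $c_i$. The errors $\alpha^k$ and $\beta^k$ are discarded in the usual analysis of splitting. We shall show that they bound the distance to $(x^*,p^*)$ in the next metric.

**Lemma 3.1.** *In each block, with its index omitted, $\operatorname{tr}V\le d$, $r-\tilde f(z)\le2\gamma$, and*

$$|G^{\mathrm T}(x^*-z)|\le\alpha+2\gamma,\qquad \rho|V(p^*-p)|\le\beta+2\gamma.\tag{3.1}$$

**Proof.** By (2.3),

$$0\le\Phi(z,V)-\tilde f(z)=\sum_u\lambda_ug_u^{\mathrm T}Vu=\mu(d-\operatorname{tr}V)\le\gamma.$$

This gives the first two assertions. The uniform distribution on $\{u,-u\}$ belongs to $\mathcal P$, so (2.4) yields

$$2f(z)\le f(z+Vu)+f(z-Vu)\le2r\quad\text{for all }u\in U.$$

Bounding the two middle terms below by $L$ and $\tilde f$, respectively, we get

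$$u^{\mathrm T}V(p^*-p)\le[r-L(z)]+[r-\tilde f(z)].$$

Maximizing over $u$ proves the second inequality in (3.1). Next, $\sum_u\lambda_uu=0$ implies

$$G^{\mathrm T}(x^*-z)=\sum_u\lambda_u\big\{[r-\ell_u(z)]-[f(x^*)-\ell_u(x^*)]\big\}u.$$

Both square brackets are nonnegative. Their $\lambda$-averages are $r-\tilde f(z)$ and $\alpha$, which proves the first inequality. □

Let $\kappa_l=\gamma_l(\bar d\gamma_l)^{-\theta}$.

**Lemma 3.2.** *If $k\in I_l$ then*

$$\frac{\kappa_l}4\Big(|x^*-a^k|^2_{B^k}+|p^*-b^k|^2_{(B^k)^{-1}}\Big)\le\alpha^k+\beta^k+7\gamma_l.$$

**Proof.** (i) If $W\succ0$, $\nu\ge0$ and $\xi^{\mathrm T}W\xi\le\nu|\xi|$, then

$$\gamma^{1-2\theta}\,\xi^{\mathrm T}W^{2\theta}\xi\le\nu+\gamma\chi(\xi).\tag{3.2}$$

This is clear for $q=\infty$. For finite $q$, Hölder's inequality in an eigenbasis of $W$ gives

$$\xi^{\mathrm T}W^{2\theta}\xi\le(\xi^{\mathrm T}W\xi)^{2\theta}|\xi|^{2-4\theta}\le\nu^{2\theta}|\xi|^{2-2\theta}.$$

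Since $2-2\theta=q(1-2\theta)$, the arithmetic-geometric mean inequality yields (3.2).

(ii) Work in one block. The definitions give

$$\kappa B=\gamma^{1-2\theta}(\mu V^{-1})^{2\theta},\qquad \kappa B^{-1}=\gamma^{1-2\theta}(\rho V)^{2\theta}.$$

Take $\xi=(x^*-a)/2$ and $W=\mu V^{-1}$. By (2.3), we may use $\nu=|G^{\mathrm T}\xi|+\mu|\xi|$ in (3.2). Seminorms and $\chi$ are even and convex, so

$$\frac\kappa4|x^*-a|_B^2\le\nu+\gamma\chi(\xi)\le\frac{\psi(x^*)+\psi(a)}2\le\psi(x^*).$$

Likewise, $\xi=(p^*-b)/2$, $W=\rho V$ and $\nu=\rho|V\xi|$ give $\frac\kappa4|p^*-b|^2_{B^{-1}}\le\psi'(p^*)$.

(iii) Average over the blocks. By (3.1), $\mu\le\gamma$ and the bounds on $\|x^*\|_q$ and $\|p^*\|_q$, the two right-hand sides average to at most $\alpha^k+4\gamma$ and $\beta^k+3\gamma$. □

**Lemma 3.3.** *Let $k\in I_l$, $A=A^l$ and $w^*=x^*+A^{-1}p^*$. Then at Step 3*

$$L(y^k)+h(y^k)-F^*+\alpha^k+\beta^k\le\tfrac12|w^k-w^*|_A^2-\tfrac12|w^{k+1}-w^*|_A^2+2\gamma_l.$$

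**Proof.** Omit $k$. By (2.3), the new center is $w^+=y+A^{-1}p$, and $w-w^+=z-y$. Hence the difference of the two quadratic terms is at least

$$\langle A(w-w^+),w^+-w^*\rangle=\langle A(z-y),y-x^*\rangle+\langle z-y,p-p^*\rangle.$$

Since $A(z-y)-p\in\partial h(y)$, this is at least

$$h(y)-h(x^*)+\langle p,z-x^*\rangle+\langle p^*,y-z\rangle=L(y)+h(y)-F^*+\alpha+\beta-[r-\tilde f(z)].$$

The last bracket is at most $2\gamma_l$ by Lemma 3.1. □

Define

$$D_l=|x^*-\bar a^l|^2_{A^l}+|p^*-\bar b^l|^2_{(A^l)^{-1}},\qquad e_l=\frac1{T_l}\sum_{k\in I_l}[L(y^k)+h(y^k)-F^*],$$

using the formulae of Step 5 also for $D_{m+1}$.

**Lemma 3.4.** *For $l=1,\dots,m$ we have $e_l+\kappa_lD_{l+1}/4\le D_l/T_l+9\gamma_l$.*

**Proof.** At the start of the stage, $\frac12|w^k-w^*|^2_{A^l}\le D_l$. Averaging Lemma 3.3 over $I_l$ therefore gives

$$e_l+\frac1{T_l}\sum_k(\alpha^k+\beta^k)\le D_l/T_l+2\gamma_l.\tag{3.3}$$

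Let $C=T_l^{-1}\sum_k(B^k)^{-1}$. Completing squares, we obtain

$$\frac1{T_l}\sum_k|x^*-a^k|^2_{B^k}\ge|x^*-\bar a^{l+1}|^2_{A^{l+1}},\qquad \frac1{T_l}\sum_k|p^*-b^k|^2_{(B^k)^{-1}}\ge|p^*-\bar b^{l+1}|^2_C.$$

Matrix inversion is convex on positive definite matrices, so $C\succeq(A^{l+1})^{-1}$. Now average Lemma 3.2 over $I_l$ and use (3.3). □

Our main estimate follows by linking the stages.

**Theorem 3.5.** *For any positive tolerances, Algorithm 2.1 returns a point with $\operatorname{err}(\bar x)\le18\gamma_m$.*

**Proof.** Put $Q_l=D_l/(T_l\gamma_l)$ for $l\le m$, and $Q_{m+1}=0$. Since $D_1=\|x^*\|_2^2+\|p^*\|_2^2\le2$, we have $Q_1\le1$. By (2.6), $T_{l+1}\gamma_{l+1}\ge8\gamma_l/\kappa_l$ for $l<m$. Lemma 3.4 thus gives

$$e_l/\gamma_l\le Q_l-2Q_{l+1}+9,\qquad l=1,\dots,m.$$

Multiplying by $2^l$ and adding, we get $\sum_l2^le_l/\gamma_l\le18\cdot2^m$. By convexity,

$$L(\bar x)+h(\bar x)-F^*\le\sum_l\omega_le_l\le18\gamma_m.$$

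The point $\bar x$ does not depend on $L$, so we may take the supremum over $L$. □

**Corollary 3.6.** (i) *For $0<\varepsilon\le1$, error $\varepsilon$ is attained with $O(\bar d^{\,\theta}\varepsilon^{\theta-1})$ subproblems and at most $2+\log_2\log_2(18/\varepsilon)$ weight matrices. The implied constant is absolute.*

(ii) *If $q=\infty$ and $m,T$ are positive integers, then $m$ weight matrices and at most $8mT$ subproblems give*

$$\operatorname{err}(\bar x)\le\frac{18}T\Big(\frac{\bar d}T\Big)^{1-2^{1-m}}.$$

**Proof.** (i) Let $\gamma=\varepsilon/18$, $\sigma_j=2^j+j-1$ and $\gamma_{m-j}=2^{\sigma_j}\gamma$. Take the least $m$ for which $\gamma_1\ge1$. It obeys the stated bound, and $T_1\le2$. Since $\theta\sigma_{j+1}-\sigma_j\le1-j/2$,

$$T_{m-j}\le1+16\cdot2^{-j/2}\,\bar d^{\,\theta}\gamma^{\theta-1}\qquad(0\le j\le m-2).$$

The total is at most $m+1+55\,\bar d^{\,\theta}\gamma^{\theta-1}$.

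(ii) Take $\gamma_l=T^{-1}(\bar d/T)^{1-2^{1-l}}$. Then $T_1=2T$ and $T_l=8T$ for $l>1$. □

It remains to count evaluations. We use the classical bound for the method of centers of gravity [15]. If a convex function varies by at most $\Omega$ on a compact convex subset of $\mathbb R^\nu$, then after $O(\nu\ln(2+\Omega/\tau))$ evaluations the best point found is $\tau$-optimal.

**Lemma 3.7.** *Let $\Theta=2+\bar d+\Lambda+\max_l(\gamma_l+1/\gamma_l)$. Step 2 can be completed with $O(|U|d^2\ln\Theta)$ evaluations of $f$.*

**Proof.** The blocks are treated simultaneously, so consider one of them. For any model, (2.3) and the trace bound of Lemma 3.1, which does not use (2.4), place the solution of (2.2) in the compact convex set defined by

$$|z-w|\le\Lambda\|A^{-1}\|,\qquad \frac\mu{\mu+\Lambda}I\preceq V\preceq dI.$$

Consequently all matrices $B^k$, $A^l$ and their inverses have norms $\Theta^{O(1)}$. On this set the objective of (2.2) varies by at most $\Theta^{O(1)}$ and is strongly convex with modulus $\Theta^{-O(1)}$.

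Apply the method of centers of gravity with accuracy $\tau$ to (2.2) with $f$ in place of $\hat f$. There are $O(d^2)$ variables, and each step costs $|U|$ evaluations. Add all the linearizations obtained to $\hat f$.

The answers received are also valid for the problem with this model. Hence the best point $(z',V')$ is $\tau$-optimal for that problem, and lies within $\Theta^{O(1)}\sqrt\tau$ of its solution. The function $f-\hat f$ is $2\Lambda$-Lipschitz and vanishes at the points $z'+V'u$. Thus (2.4) holds for a suitable $\tau=\Theta^{-O(1)}$. □

## 4. Lower bounds

We now consider deterministic methods that know $f$ completely, while $h$ is the indicator of an unknown affine set $S$. A *query* consists of a point $z$, any symmetric positive definite matrix $A$, and any maximum $\varphi$ of at most $J$ affine functions. The answer is the solution of (1.2). After $k\ge1$ queries the method outputs a point. We call this a *$J$-cut method*. Algorithm 2.1 is a 1-cut method.

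A *phase* is a maximal run of consecutive queries whose matrices are positive multiples of one another. A method with $A=uI$ has one phase, however it chooses $u$.

Throughout, $c_i=1/n$, $K=k+1$ and $D=3K+J$. We append a $K$th query whose center is the output, with $\varphi=0$ and the same matrix as in query $k$. In this section $z^j,A^j,\varphi^j$ denote the data of query $j$. The set $S$ will consist of the points

$$x(t)=x^0+\sum_{j=1}^K(t_{j-1}s^j+t_j\bar s^j),\qquad t_0=1,\quad t_1,\dots,t_K\in\mathbb R.$$

The point $x^0$ is fixed in advance, and $s^j,\bar s^j$ are chosen after query $j$ has been posed.

**Lemma 4.1.** *One can answer the queries, and associate with each query $j$ a subspace $E_j$ of dimension less than $D$, known before $s^j,\bar s^j$ are chosen, so that the following holds. If*

$$s^j\perp E_j,\qquad \bar s^j\perp E_j,\qquad \bar s^j\perp A^js^j\qquad(j=1,\dots,K),\tag{4.1}$$

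*then all the answers are correct for $S$, and the output either lies outside $S$ or equals some $x(t)$ with $t_K=0$.*

**Proof.** Answer query $j$ by the minimizer $y^j$ over $S_j=\{x(t):t_j=\dots=t_K=0\}$. This set involves only vectors already chosen. For some $g^j\in\partial\varphi^j(y^j)$, the vector $\nu^j=g^j+A^j(y^j-z^j)$ is orthogonal to the directions of $S_j$.

Let $E_j$ be spanned by the gradients of the cuts in $\varphi^j$, by $A^j(x^0-z^j)$, and by $\nu^i,A^js^i,A^j\bar s^i$ for $i<j$. Then $\dim E_j<D$ and $\nu^j\in E_j+\operatorname{span}\{A^js^j\}$. By (4.1), $\nu^j$ is orthogonal to $\bar s^j$, and to $s^i,\bar s^i$ for all $i>j$. It is therefore orthogonal to every direction of $S$, so $y^j$ is the correct answer. An output that belongs to $S$ equals $y^K\in S_K$. □

We shall satisfy (4.1) by the following standard rounding device (cf. [1]).

**Lemma 4.2.** *If a system of $D$ linear equations has a solution in a product of polytopes, then it has one in which all but at most $D$ components are vertices of their polytopes.*

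**Proof.** Take an extreme solution. Each component that is not a vertex can move both ways along some direction. Any $D+1$ such directions would have a nontrivial combination preserving the equations, contrary to extremality. □

Below we write $\delta_j=1-t_j$. Thus $\delta_0=0$, and a feasible output has $\delta_K=1$. An infeasible output has infinite error. Each construction is normalized by multiplying $x^0$ and all $s^j,\bar s^j$ by a constant known in advance, which does not affect the choices made.

**Theorem 4.3.** *For all $k,J,d\ge1$ and $q\in[2,\infty]$ there are $n$ and $f$ with the following property. For every $J$-cut method there is an affine set $S$, containing a solution with $\|x^*\|_q\le1$, on which the output has*

$$\operatorname{err}\ge\frac1{192K}\min\Big\{1,\frac dK\Big\}^{1-2/q}.$$

*For $q=\infty$ the components of $f$ are 1-Lipschitz.*

**Proof.** We may assume $d\le K$, since surplus coordinates can be set to zero in $S$. Let $f_i(y)=n^{1/q}|y_-|$. Then $f(z)\ge\|z_-\|_{q'}$, and hence $f_{[q]}(x)\ge\|x_-\|_{q'}$. Put $\pi=1/(4K^2)$ and $x^0=K\pi\mathbf 1$, and choose $n$ with $\pi dn\ge8D$.

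(i) At query $j$, let $\mathbf 1^j$ be the indicator vector of the coordinates in blocks not yet used. Apply Lemma 4.2 with the simplex $\{y\ge0:\ \mathbf 1^{\mathrm T}y\le1\}$ in each unused block. Since $\pi\mathbf 1^j$ is feasible, we obtain a vector $\zeta^j$, supported on these blocks, such that

$$\bar s^j:=\zeta^j-\pi\mathbf 1^j\perp E_j+\operatorname{span}\{\mathbf 1\},$$

and all but $D$ blocks of $\zeta^j$ are zero or coordinate vectors. Declare its nonzero blocks used.

Each query uses at most $\pi dn+D\le2\pi dn$ blocks. So at most $dn/(2K)\le n/2$ blocks are ever used. It follows that $\zeta^j$ has at least $\pi dn/2-D$ entries equal to 1, all in different blocks.

Apply Lemma 4.2 again, with the interval $[-1,1]$ on each of these entries. We get $s^j\perp E_j+\operatorname{span}\{A^j\bar s^j\}$, supported on them, with all but $D$ of them equal to $\pm1$. After a change of sign if necessary, the set $X^j$ on which $s^j=-1$ satisfies

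$$|X^j|\ge\tfrac12(\pi dn/2-2D)\ge\pi dn/8.$$

Conditions (4.1) hold.

(ii) The point

$$x^*=x(1,\dots,1)=\pi\Big(K\mathbf 1-\sum_j\mathbf 1^j\Big)+\sum_j(\zeta^j+s^j)$$

is nonnegative, so $F^*=0$. The blocks of the first term have norm at most $\sqrt d/(4K)$. Those of the second have norm at most 2 and vanish unless used. Hence $\|x^*\|_q\le3(d/K)^{1/q}$.

(iii) Let $x=x(t)$ with $\delta_K=1$. On $X^j$ its entries equal

$$\pi(K-j)+\pi\sum_{i\le j}\delta_i-(\delta_j-\delta_{j-1}).$$

Let $v_j$ be the negative part of this number, and let $\delta^*=\max_j\delta_j\ge1$. Then $\delta_j-\delta_{j-1}\le v_j+\pi K\delta^*$. Summing up to a maximizing index gives $\delta^*\le\sum_jv_j+\delta^*/4$, so $\sum_jv_j\ge\frac12$. By Jensen's inequality,

$$\|x_-\|_{q'}\ge\Big(\frac{\pi d}8\sum_jv_j^{q'}\Big)^{1/q'}\ge\frac1{2K}\Big(\frac d{32K}\Big)^{1/q'}\ge\frac1{64K}\Big(\frac dK\Big)^{1/q'}.$$

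Scaling the construction by $\frac13(K/d)^{1/q}$ completes the proof. □

When the matrix changes rarely, many queries can be resisted within one phase, and a stronger bound results.

**Theorem 4.4.** *Let $d=1$, $q=\infty$ and $f_i(y)=\max\{0,-y\}$. For all $k,J,m\ge1$ there is an $n$ with the following property. For every $J$-cut method with at most $m$ phases there is an affine set $S$, containing a solution with $\|x^*\|_\infty\le1$, on which the output has*

$$\operatorname{err}\ge\frac{K^{-2+2^{1-m}}}{m\,2^{m+5}}.$$

**Proof.** Put $\pi_l=\frac12K^{-2+2^{1-l}}$, so that $2K\pi_l\le1$. Choose $n'$ with $\pi_mn'\ge8KD$. Split $n=mn'$ coordinates into regions $N_1,\dots,N_m$ of size $n'$, and let $x^0=K\pi_l$ on $N_l$.

(i) Suppose phase $l$ starts at query $j$, with matrix $A$. Apply Lemma 4.2 with a $2K$-dimensional simplex for each coordinate of $N_l$. We obtain nonnegative vectors $\zeta^1,\dots,\zeta^{2K}$, supported on $N_l$, with $\sum_r\zeta^r\le\mathbf 1$ and

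$$\zeta^r-\pi_l\mathbf 1_{N_l}\perp E_j+\operatorname{span}\{\mathbf 1\}\quad\text{for all }r.$$

Outside a set of at most $2KD$ coordinates, all their entries are 0 or 1. The *pieces* $\{i:\zeta_i^r=1\}$ are disjoint, and each has at least $\pi_ln'-2KD>D$ elements. Define the width of a piece $X$ as

$$\operatorname{wid}(X)=\min_M\ \max\{|\xi|_A:\ \xi\in M\cap[-\tfrac12,\tfrac12]^X\},$$

where $M$ ranges over the subspaces of $\mathbb R^X$ of codimension $D$. The minimum is attained, because the inner maximum is continuous on the compact set of these subspaces.

Group the pieces into $K$ pairs $(X,Y)$, each ordered so that $\operatorname{wid}(X)\le\operatorname{wid}(Y)$. Let $o^l$ be the sum of the $K$ vectors $\zeta^r-\pi_l\mathbf 1_{N_l}$ that correspond to the second members. It is orthogonal to $E_j$.

(ii) For each query $j$ of the phase take a new pair $(X,Y)$. Let $E=E_j+\operatorname{span}\{Ao^l\}$, so that $\dim E\le D$. Lemma 4.2 gives $\xi^j\in[-\frac12,\frac12]^X$ that lies in the subspace attaining $\operatorname{wid}(X)$, is orthogonal to $E$, and has all but $2D$ entries equal to $\pm\frac12$. After a change of sign if necessary, at least $\pi_ln'/4$ of its entries equal $+\frac12$.

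We have $|\xi^j|_A\le\operatorname{wid}(X)\le\operatorname{wid}(Y)$. By the definition of width and by scaling, there is $\eta^j\in[-\frac12,\frac12]^Y$ with $\eta^j\perp E$ and $|\eta^j|_A=|\xi^j|_A$. Set

$$\bar s^j=\eta^j+\xi^j,\qquad s^j=\eta^j-\xi^j,$$

and add $o^l$ to $s^j$ if $j$ is the first query of the phase. Since $A^j$ is a multiple of $A$, conditions (4.1) hold.

(iii) Let $x^*=x(1,\dots,1)$. On a region that has been used, $x^*$ is the sum of the vectors $\zeta^r$ of the second members and of the vectors $2\eta^j$. On the other regions it equals $x^0$. Thus its entries lie in $[0,2]$, and $F^*=0$.

(iv) Let $x=x(t)$ with $\delta_K=1$. Let $\Delta_l$ be the positive part of $\delta_j$ at the last query of phase $l$, and put $\Delta_0=0$. If query $j$ belongs to phase $l$, then wherever $\xi^j=\frac12$ the entries of $x$ have a common value not exceeding

$$K\pi_l\Delta_{l-1}-(\delta_j-\delta_{j-1})/2.$$

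Let $v_j$ be the negative part of that value. With sums over the phase, we have

$$f(x)\ge\frac{\pi_l}{4m}\sum_jv_j,\qquad \Delta_l\le(1+2K^2\pi_l)\Delta_{l-1}+2\sum_jv_j.$$

For $l\ge2$,

$$1+2K^2\pi_l\le2K^{2^{1-l}}=2\pi_{l-1}/\pi_l.$$

Hence $\pi_1\Delta_1\le8mf(x)$ and $\pi_l\Delta_l\le2\pi_{l-1}\Delta_{l-1}+8mf(x)$. The last phase has some index $l\le m$ and $\Delta_l=1$, so $\pi_m\le\pi_l\le8m2^mf(x)$. Scaling the construction by $\frac12$ gives the assertion. □

We collect the upper and lower bounds. Worst cases are taken over all $n$, $f$ and $h$.

**Corollary 4.5.** *Fix $J\ge1$.*

(i) *For problems (1.1) with arbitrary finite $\Lambda$ and $\|x^*\|_q\le1$, the least worst-case error (2.1) of $J$-cut methods after $k$ queries is $k^{-1}\min\{1,d/k\}^{1-2/q}$, up to absolute constants. For $q=\infty$ this remains true if the components are required to be 1-Lipschitz.*

(ii) *Let $q=\infty$, let the components be 1-Lipschitz and let $d$ be fixed. With at most $m$ phases, the least worst-case error is $k^{-2+2^{1-m}}$, up to constants depending on $m$ and $d$. The least number of phases that permits error $O(k^{-2})$ is $(1+o(1))\log_2\log k$.*

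**Proof.** (i) Use Corollary 3.6(i) with $\bar d=2d$, noting that $1/(1-\theta)=2-2/q$ and $\theta/(1-\theta)=1-2/q$. A single stage with $\gamma_1=2/k$ gives error at most $36/k$, which covers the remaining range of $k$. Theorem 4.3 supplies the lower bound.

(ii) The first assertion follows from Corollary 3.6(ii) and Theorem 4.4, with surplus coordinates set to zero. By Theorem 4.4, error $O(k^{-2})$ forces $2^{1-m}\log_2K\le m+\log_2m+O(1)$. Hence $m\ge(1-o(1))\log_2\log k$. Corollary 3.6(i) gives the converse. □

## 5. Relations with other methods

Within a stage, Algorithm 2.1 is an inexact Douglas–Rachford method [14], and Lemma 3.3 is the familiar inequality behind its ergodic rate (cf. [6]). Passing only a linearization of $f$ to the subproblem for $h$ is also the idea of alternating linearization [10]. Problem (2.2) is a proximal version of John's maximal ellipsoid problem [7]. What is new is the weight rule and Lemma 3.2, which turns linearization errors into distances in the next metric.

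Curvature-based weights appear in [8] and, for splitting, in [22]. Metric selection under smoothness and strong convexity is studied in [5], and a fixed diagonal scaling is used for (1.1) in [17]. Online scaling [23] has trajectory-dependent global guarantees and local superlinear convergence. Pereira and Goulart [19] relate splitting to interior point methods.

Closest in spirit is the homotopy method of Bubeck, Cohen, Lee and Li [2] for $\ell_p$ regression. It also holds a diagonal preconditioner fixed during each stage, but its iteration bound contains a power of $n$. Dong et al. [4] solve problems like (1.1) with explicit linear coupling in a number of component evaluations that is nearly linear in $nd$ and logarithmic in $1/\varepsilon$. Such bounds are preferable at very high accuracy, whereas ours do not involve $n$.

Section 4 uses the resisting oracle technique of [15], with chains like those of [16, 21]. The rotations used in those works would destroy separability, so we use rounding instead. Doubly exponential stage schedules are known from batched bandit problems [18].

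## 6. Examples

We indicate what the bounds mean for three familiar problems. No numerical tests are reported, and the constants have not been optimized.

*Example 1.* In least absolute deviation regression, $x$ is the vector of residuals, $f_i=|\cdot|$, and $h$ is the indicator of an affine set. Step 3 is a weighted least squares problem, and each stage needs one factorization. If the optimal residuals are bounded by 1, the mean absolute deviation is minimized to within $\varepsilon$ by $O(\log\log(1/\varepsilon))$ factorizations and $O(\varepsilon^{-1/2})$ solves. If only their fourth moment is bounded by 1, $O(\varepsilon^{-2/3})$ solves suffice.

*Example 2.* In a planar minisum location problem, let each block be the difference of two positions, so that $d=2$. If the facilities are confined to a convex region of unit diameter, the weighted mean Euclidean distance is minimized at the rate $O(k^{-2})$, whatever the numbers of facilities and links.

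*Example 3.* In scenario decomposition [20], $c_i$ is a probability, $x_i$ contains the $d$ decisions of a scenario, and $h$ imposes nonanticipativity. For 1-Lipschitz costs and $\|x^*\|_\infty\le1$, $O(\sqrt{d/\varepsilon})$ coordination steps suffice for any number of scenarios. This uses a net $U$ of size exponential in $d$. With the signed coordinate vectors the count is $O(d^{3/4}\varepsilon^{-1/2})$, and each step needs $O(d^3\log(2d/\varepsilon))$ evaluations.

## 7. Conclusions

For Lipschitz components of fixed dimension and a blockwise bounded solution, we have found the exact worst-case order attainable by deterministic proximity control with boundedly many cuts. A single scalar weight is limited to $1/k$. One weight per block, revised about $\log_2\log k$ times, gives $1/k^2$, and full matrices give no more.

Our lower bounds do not cover randomized methods, or subproblems that contain a separate polyhedral model of every component. We also leave open whether the same rates can be attained when $f$ may be evaluated only on the domain of $h$.
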